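# A CONVEXITY TEST AT NEARLY EQUAL SLOPES FOR LOWER SEMICONTINUOUS FUNCTIONS WITH AN AFFINE MINORANT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that a lower semicontinuous function on a Banach space that has a continuous affine minorant is convex as soon as its Clarke subdifferential is monotone, up to an error $o(\|x^*-y^*\|)$, between subgradients $x^*,y^*$ tending to a common slope. Only slopes in the domain of the conjugate need be tested, and in the interior of that domain only those in a countable dense family of parallel hyperplanes. If the function is also weakly lower semicontinuous and Lipschitzian on bounded sets, any dense subset of the interior can replace the hyperplanes.

## 1. INTRODUCTION

Correa, Jofré, and Thibault [6] proved that, on a reflexive Banach space, monotonicity of the Clarke subdifferential $\partial f$ forces a lower semicontinuous function $f$ to be convex. The finite-dimensional case is due to Poliquin [17]. The theorem was later extended to all Banach spaces and to abstract subdifferentials [7, 8, 12].

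These results require the monotonicity inequality between every two subgradients, and its usual relaxations lead to weaker properties. An error $o(\|x-y\|)$ leads to approximate convexity [9], and localization near a point of the graph leads to variational convexity [18, 14]. Phat and Rockafellar [16] recover convexity from the latter for locally Lipschitzian or hypoconvex functions on $\mathbb R^n$, and show that this fails for general lower semicontinuous functions.

Here we localize in the slope alone. We only ask that
$$\langle x^*-y^*,x-y\rangle\ge -o(\|x^*-y^*\|)\quad\text{as } x^*\in\partial f(x)\text{ and } y^*\in\partial f(y)\text{ tend to }v.$$
Let $f$ be lower semicontinuous on a Banach space, with a continuous affine minorant, and fix a vector $e\neq0$. Theorem 3.5 shows that $f$ is convex if this condition holds at the noninterior points of $\operatorname{dom}f^*$ and at those interior points $v$ for which $\langle v,e\rangle$ is rational. All these assumptions follow from monotonicity, so the results of [6, 7, 8, 12] are included (see Remark 3.7). When $f^*$ is finite everywhere, the tested slopes form a meager set.

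For weakly lower semicontinuous functions that are Lipschitzian on bounded sets, Theorem 4.5 replaces the hyperplanes by any dense subset of the interior. The same method shows that a locally Lipschitzian function on $\mathbb R^n$ with superlinear growth is convex if and only if $f-v$ has a single Clarke critical point for a dense set of $v$. This is a nonsmooth relative of the Chern–Lashof characterization of convex hypersurfaces [3]. The closest result we know is that of Griewank, Jongen, and Kwong [11], who obtain strict convexity on a bounded level set from uniqueness at every slope.

We use no mean value theorem. Instead we compare $f$ with its biconjugate, as is done in criteria based on the global minimizers of the functions $f-v$ [22, 20, 19]. Section 4 also uses a pseudo-gradient flow as in Chang [2], and a fixed point argument of a kind that goes back to Klee [15].

## 2. DEFINITIONS AND PROPERTIES

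Throughout, $E$ is a real Banach space and $f:E\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and finite somewhere. We write $\partial$ for the Clarke subdifferential and $\partial^c$ for the subdifferential of convex analysis. Operators are identified with their graphs, and $B(x,r)$ denotes a closed ball. Unless otherwise stated, $E^*$ carries the norm topology.

The conjugate of $f$ is $f^*(v)=-\inf(f-v)$, so $\operatorname{dom}f^*$ is the set of slopes of the continuous affine minorants of $f$. When this set is nonempty, the biconjugate $f^{**}$ is a proper lower semicontinuous convex function on $E$, and $f^{**}\le f$.

2.1. **Property** ([4, §2.9]). If $g$ is convex and Lipschitzian and $f+g$ attains its minimum at $x$, then $0\in\partial f(x)+\partial^cg(x)$.

2.2. **Property.** If $f$ is convex, then $\partial f=\partial^cf$ is monotone. If $\partial f$ is monotone, then $\emptyset\ne\partial f\subset\partial^cf$, and hence $\operatorname{dom}f^*\neq\emptyset$.

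For the second assertion see [6, Lemma 3.2] or [12, Proposition 5 and Theorem 6]. We need it only to compare our assumptions with monotonicity.

2.3. **Property** (Ekeland [10]). Let $h$ be lower semicontinuous and bounded below on a Banach space, let $h(z_0)<+\infty$, and let $\delta>0$. Then some $z$ minimizes $h+\delta\|\cdot-z\|$ and satisfies $h(z)+\delta\|z-z_0\|\le h(z_0)$.

Properties 2.1 and 2.3 combine as follows.

2.4. **Property.** Let $g$ be convex and Lipschitzian with $f+g$ bounded below, let $f(z_0)<+\infty$, and let $\delta>0$. Then there are $(z,z^*)\in\partial f$ and $u\in\partial^cg(z)$ such that
$$\|z^*+u\|\le\delta,\qquad (f+g)(z)+\delta\|z-z_0\|\le(f+g)(z_0).$$

2.5. **Property.** If $\operatorname{dom}f^*\ne\emptyset$ and $f(x)=f^{**}(x)$ whenever $\partial^cf^{**}(x)\neq\emptyset$, then $f$ is convex.

Indeed, by the Brøndsted–Rockafellar theorem [1], each $x\in\operatorname{dom}f^{**}$ is the limit of points $x_n$ with $\partial^cf^{**}(x_n)\ne\emptyset$ and $f^{**}(x_n)\to f^{**}(x)$. Hence $f(x)\le\liminf f(x_n)=f^{**}(x)$, and so $f=f^{**}$.

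2.6. **Property.** If $0\in\operatorname{int}\operatorname{dom}f^*$, there are $\rho>0$ and $M\in\mathbb R$ such that $f\ge4\rho\|\cdot\|-M$. Every $w$ with $\|w\|<4\rho$ is then interior to $\operatorname{dom}f^*$.

This holds because $f^*$ is bounded above near each interior point of its domain.

2.7. **Definition.** The operator $\partial f$ is *cosubmonotone at* $v\in E^*$ if for every $\eta>0$ there is a neighborhood $V$ of $v$ such that
$$\langle x^*-y^*,x-y\rangle\ge-\eta\|x^*-y^*\|\tag{A}$$
whenever $(x,x^*),(y,y^*)\in\partial f$ and $x^*,y^*\in V$.

This is Spingarn's strict submonotonicity [21], applied to the inverse operator. It holds if $\partial f$ is monotone. It also holds, with no sign condition at all, if $(\partial f)^{-1}$ is single-valued and continuous near $v$. Taking $\eta<c/6$ in (A) gives the following criterion.

2.8. **Property.** Let $c>0$. Suppose that for arbitrarily small $\varepsilon>0$ there are $(x,x^*),(y,y^*)\in\partial f$ with $\|x^*\|,\|y^*\|\le3\varepsilon$ and $\langle x^*-y^*,x-y\rangle\le-c\varepsilon$. Then $\partial f$ is not cosubmonotone at $0$.

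Replacing $f$ by $f(x+\cdot)-v$ translates the graph of $\partial f$, so a given pair $(x,v)$ can be moved to $(0,0)$. If $v\in\partial^cf^{**}(x)$, then $v\in\operatorname{dom}f^*$, and after this normalization we have
$$m:=\inf f=f^{**}(0)\in\mathbb R,\qquad \inf(f-w)=-f^*(w)\le m\quad\text{for all }w\in E^*.\tag{B}$$

## 3. THE CHARACTERIZATION

We begin by producing small subgradients that point toward a given point where $f$ is not minimal.

3.1. **Lemma.** *Let $f$ be bounded below, and let $x,z_0\in E$ and $\varepsilon,r>0$ satisfy*
$$f(z_0)+2\varepsilon\|z_0-x\|<\inf_{B(x,r)}f.\tag{C}$$
*Then there is $(y,y^*)\in\partial f$ with $\|y-x\|>r$, $\|y^*\|\le3\varepsilon$, and $\langle y^*,y-x\rangle\le-\varepsilon\|y-x\|$.*

*Proof.* Apply Property 2.4 with $g=2\varepsilon\|\cdot-x\|$ and $\delta=\varepsilon$. We get $(y,y^*)\in\partial f$ and $u\in\partial^cg(y)$ with $\|y^*+u\|\le\varepsilon$ and $f(y)\le(f+g)(z_0)$. By (C), $\|y-x\|>r$. The other two inequalities follow from $\|u\|=2\varepsilon$ and $\langle u,y-x\rangle=2\varepsilon\|y-x\|$. $\square$

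If $f(x)>\inf f$, lower semicontinuity provides $z_0$ and $r$ for which (C) holds for all small $\varepsilon$. This gives a version, at a single slope, of [6, Lemma 3.2] and of the optimality test in [13].

3.2. **Lemma.** *If $\partial f$ is cosubmonotone at $v\in\operatorname{dom}f^*$ and $v\in\partial f(x)$, then $x$ minimizes $f-v$.*

*Proof.* We may take $v=0$. If $f(x)>\inf f$, Lemma 3.1 gives $r>0$ and, for all small $\varepsilon$, a pair $(y,y^*)\in\partial f$ with $\|y^*\|\le3\varepsilon$ and $\langle y^*,y-x\rangle\le-r\varepsilon$. Since $(x,0)\in\partial f$, Property 2.8 yields a contradiction. $\square$

A slope of $f^{**}$ need not be a subgradient of $f$ anywhere. In the next lemma, both members of the offending pair therefore have to be constructed.

3.3. **Lemma.** *If $v\in\partial^cf^{**}(x)$ and $\partial f$ is cosubmonotone at $v$, then $f(x)=f^{**}(x)$.*

*Proof.* Take $(x,v)=(0,0)$, so that (B) holds, and suppose $f(0)>m$. By Lemma 3.1 there is $r>0$ such that, for every small $\varepsilon$, some $(y,y^*)\in\partial f$ satisfies
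$$\|y^*\|\le3\varepsilon,\qquad\langle y^*,y\rangle\le-8\alpha,\qquad\text{where }\alpha=r\varepsilon/8.$$
By (B) with $w=y^*/2$, there is $z_0$ with $f(z_0)-\frac12\langle y^*,z_0\rangle<m+\alpha$. Put
$$g(z)=-\tfrac12\min\{\langle y^*,z\rangle,\langle y^*,z_0\rangle\}.$$
This function is convex, Lipschitzian, and bounded below. Its subgradients have the form $-ty^*$ with $t\in[0,\frac12]$.

Choose $\delta\in\,]0,\varepsilon]$ with $\delta\|z_0-y\|\le\alpha$. Property 2.4 gives $(z,z^*)\in\partial f$ and $t\in[0,\frac12]$ such that
$$\|z^*-ty^*\|\le\delta,\qquad f(z)+g(z)+\lambda\le m+\alpha,\qquad\text{where }\lambda=\delta\|z-z_0\|.$$
Since $f(z)\ge m$ and $g(z)\ge-\frac12\langle y^*,z\rangle$, we have $-\langle y^*,z\rangle\le2\alpha-2\lambda$. Therefore
$$\begin{aligned}\langle z^*-y^*,z-y\rangle&\le\delta\|z-y\|+(1-t)\big(\langle y^*,y\rangle-\langle y^*,z\rangle\big)\\&\le\lambda+\alpha+\tfrac12(-6\alpha-2\lambda)=-r\varepsilon/4.\end{aligned}$$
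As $\|z^*\|\le3\varepsilon$, Property 2.8 yields a contradiction. $\square$

In the interior of $\operatorname{dom}f^*$ there is room to move the slope, and one of its coordinates can be placed in a prescribed dense set.

3.4. **Lemma.** *Let $e\in E\setminus\{0\}$ and let $Q$ be dense in $\mathbb R$. Suppose that $v\in\partial^cf^{**}(x)\cap\operatorname{int}\operatorname{dom}f^*$ and $f(x)>f^{**}(x)$. Then there is $(z,w)\in\partial f$ such that $w\in\operatorname{int}\operatorname{dom}f^*$, $\langle w,e\rangle\in Q$, and $z$ does not minimize $f-w$.*

*Proof.* Take $(x,v)=(0,0)$, which replaces $Q$ by a translate. Let $m$ be as in (B), and let $\rho,M$ be as in Property 2.6. Since $f\ge m$ everywhere and $f$ is bounded away from $m$ near $0$,
$$\inf(f+\kappa\|\cdot\|)>m\quad\text{for every }\kappa>0.\tag{D}$$
Choose $\ell\in E^*$ with $\ell(e)=1$, and put $Y=\ker\ell$ and $Pz=z-\ell(z)e$. Fix $\tau>0$ with $\tau\|P\|\le\rho$, and let $F=f+\tau\|P\cdot\|$. By (D), $\inf_YF>m$.

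(1) We choose $q_1\le q_2$ in $Q$, with $|q_i|\,\|\ell\|\le\rho$, so that the functions
$$\psi(t)=\max\{-q_1t,-q_2t\},\qquad g=\tau\|P\cdot\|+\psi\circ\ell$$
satisfy
$$\beta:=\inf(f+g)>m,\qquad\text{and}\qquad\beta<\inf_YF\ \text{ if }q_1\ne q_2.\tag{E}$$

Suppose first that $\inf F>m$. Pick $s\in\,]0,1[$ with $(1-s)\inf F-sM>m$. We have
$$F\ge(1-s)\inf F+s(4\rho\|\cdot\|-M),$$
so any $q_1=q_2\in Q$ with $|q_1|\,\|\ell\|\le s\rho$ will do.

Suppose now that $\inf F=m$. Pick $z_0$ with $F(z_0)<\inf_YF$. Then take $q_1<0<q_2$ in $Q$ so close to $0$ that $|q_i|\,\|\ell\|\le\rho$ and $(f+g)(z_0)<\inf_YF$. In this case $g\ge\kappa\|\cdot\|$ for some $\kappa>0$, so $\beta>m$ by (D).

(2) We apply Ekeland's principle along $Y$ only. The function $g$ is convex and $2\rho$-Lipschitzian, and $g(0)=0$. Thus $f+g\ge2\rho\|\cdot\|-M$. It follows that the minimum in
$$h(y)=\min_{t\in\mathbb R}(f+g)(y+te),\qquad y\in Y,$$
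is attained, that $h$ is lower semicontinuous, and that $\inf h=\beta$.

Put $R=(\beta+1+M)/(2\rho)$, and choose $\delta>0$ with $\delta\|P\|\le\rho$ and $\delta\|P\|R<\beta-m$. By Property 2.3 and (E), there is $y\in Y$ that minimizes $h+\delta\|\cdot-y\|$ and satisfies $h(y)<\beta+1$, as well as $h(y)<\inf_YF$ if $q_1\neq q_2$.

Let $z=y+te$ realize the minimum defining $h(y)$. Then $\|z\|\le R$, and $z$ minimizes $f+G$ on $E$, where
$$G=g+\delta\|P(\cdot-z)\|.$$
By Property 2.1 there is $w\in\partial f(z)$ with $-w\in\partial^cG(z)$. In particular $\|w\|\le3\rho$, so $w\in\operatorname{int}\operatorname{dom}f^*$.

(3) For all real $s$ we have $G(z+se)-G(z)=\psi(t+s)-\psi(t)$. Hence $-\langle w,e\rangle\in\partial^c\psi(t)$. If $q_1=q_2$, then $\psi$ is linear. If $q_1\ne q_2$, then $t\neq0$, because $f+g=F$ on $Y$ and $(f+g)(z)<\inf_YF$. In both cases $\langle w,e\rangle\in\{q_1,q_2\}\subset Q$.

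Finally, $G(0)\ge G(z)+\langle w,z\rangle$. Together with (B), this gives
$$f(z)-\langle w,z\rangle\ge f(z)+g(z)-\delta\|Pz\|\ge\beta-\delta\|P\|R>m\ge\inf(f-w).\qquad\square$$

3.5. **Theorem.** *Let $f$ be a proper lower semicontinuous function on a Banach space $E$. Let $e\in E\setminus\{0\}$, and let $Q$ be a dense subset of $\mathbb R$. The following are equivalent.*

(i) *$f$ is convex.*

(ii) *$\partial f$ is monotone.*

(iii) *$f$ has a continuous affine minorant, and $\partial f$ is cosubmonotone at every $v\in\operatorname{dom}f^*$ such that $v\notin\operatorname{int}\operatorname{dom}f^*$ or $\langle v,e\rangle\in Q$.*

*Proof.* Property 2.2 gives (i) ⇒ (ii) ⇒ (iii). Assume (iii), and let $v\in\partial^cf^{**}(x)$, so that $v\in\operatorname{dom}f^*$. If $v$ is not an interior point of $\operatorname{dom}f^*$, then $f(x)=f^{**}(x)$ by Lemma 3.3. If it is an interior point, the same equality holds, since otherwise Lemma 3.4 would produce a pair $(z,w)$ contradicting Lemma 3.2. By Property 2.5, $f$ is convex. $\square$

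3.6. **Corollary.** *Let $f$ have a continuous affine minorant. Suppose that $\omega(t)/t\to0$ as $t\downarrow0$, and that for some $\delta>0$*
$$\langle x^*-y^*,x-y\rangle\ge-\omega(\|x^*-y^*\|)$$
*whenever $(x,x^*),(y,y^*)\in\partial f$ and $0<\|x^*-y^*\|<\delta$. Then $f$ is convex.*

*Proof.* The operator $\partial f$ is cosubmonotone at every slope. $\square$

The choice $\omega(t)=Ct^2$ is cohypomonotonicity [5]. For the subdifferential of a function with a continuous affine minorant, that condition is therefore the same as monotonicity, however large $C$ is.

**Examples.** The following nonconvex functions show the role of each assumption in (iii).

(a) For $f(x)=-x^2$ on $\mathbb R$, $\partial f$ is cosubmonotone at every slope. So the affine minorant is needed.

(b) For fixed $\eta>0$, the indicator function of $\{0,\eta\}\subset\mathbb R$ satisfies (A) for all pairs. So the error $o(\|x^*-y^*\|)$ cannot be replaced by any positive multiple of $\|x^*-y^*\|$.

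(c) Let $f(x)=-x$ for $x\le0$ and $f(x)=x+1$ for $x>0$. Then $\operatorname{dom}f^*=[-1,1]$ and $\partial f(0)=[-1,+\infty[$. The pairs $(x,x^*)\in\partial f$ with $x^*\ne1$ form a monotone set. So omitting a single noninterior slope can invalidate the test.

(d) Let $f(x)=(\|x\|-r)^2+\langle v_0,x\rangle$ on Euclidean $\mathbb R^n$, with $r>0$. Then $\operatorname{dom}f^*=\mathbb R^n$, and $(\partial f)^{-1}$ is single-valued and continuous outside $B(v_0,2r)$. So the tested slopes must be dense.

3.7. **Remark.** (1) The proof of (iii) ⇒ (i) uses nothing about the operator $\partial f$ except Property 2.1. It therefore applies to Ioffe's approximate subdifferential, and to the limiting subdifferential on an Asplund space. For the abstract subdifferentials of [7, 8, 12], the axioms give Property 2.1 for the operator formed by the weak* limits of sequences $x_n^*\in\partial f(x_n)$ with $x_n\to x$. If the original operator is monotone, so is this one, and $f$ has a continuous affine minorant by [12, Proposition 5 and Theorem 6]. Thus (iii) is a weaker assumption in that setting too.

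(2) At the interior slopes only Lemma 3.2 is used. There it is enough to have (A) for $x^*=v$, with a neighborhood $V$ that may depend on $x$.

## 4. THE LIPSCHITZIAN CASE

In this section $f:E\to\mathbb R$ is locally Lipschitzian, and the convexity of the sets $\partial f(x)$ becomes important. We recall from [4, §2.1] that $\partial f(x)$ is nonempty, convex, and weak* compact, and that its support function $f^\circ(x;d)$ is upper semicontinuous in $x$.

4.1. **Definition.** A slope $w\in\operatorname{dom}f^*$ is *simple* if every bounded sequence $(x_n)$ with $\operatorname{dist}(w,\partial f(x_n))\to0$ is a minimizing sequence for $f-w$.

4.2. **Lemma.** *If $f$ is Lipschitzian on bounded sets and $\partial f$ is cosubmonotone at $w\in\operatorname{dom}f^*$, then $w$ is simple.*

*Proof.* Take $w=0$ and suppose that it is not simple. Then there are $z_0\in E$, $c>0$, and $(x_n,x_n^*)\in\partial f$ such that $(x_n)$ is bounded, $x_n^*\to0$, and $f(x_n)\ge f(z_0)+2c$. The Lipschitz assumption gives $r>0$ such that $f\ge f(z_0)+c$ on every ball $B(x_n,r)$.

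Put $\varepsilon_n=2\|x_n^*\|+1/n$. For large $n$, (C) holds with $x=x_n$ and $\varepsilon=\varepsilon_n$. Lemma 3.1 then gives $(y_n,y_n^*)\in\partial f$ with $\|y_n^*\|\le3\varepsilon_n$ and
$$\langle y_n^*-x_n^*,y_n-x_n\rangle\le-(\varepsilon_n-\|x_n^*\|)\|y_n-x_n\|\le-r\varepsilon_n/2.$$
Property 2.8 yields a contradiction. $\square$

4.3. **Lemma.** *Let $w\in\operatorname{int}\operatorname{dom}f^*$ be simple, let $c\in\mathbb R$, and let $\sigma$ be a simplex of positive dimension. Every continuous map $\gamma$ from the boundary of $\sigma$ into $\{f-w<c\}$ extends to a continuous map from $\sigma$ into the same set.*

*Proof.* Take $w=0$, and extend $\gamma$ to a continuous map $\hat\gamma:\sigma\to E$. Put $a_0=\max f\circ\gamma$. Choose $a\in\,]a_0,c[$ and $b>\max\{a,\max f\circ\hat\gamma\}$. The closed set $K=\{a\le f\le b\}$ is bounded by Property 2.6. Since $0$ is simple and $a>\inf f$, there is $\kappa>0$ with $\operatorname{dist}(0,\partial f(x))>\kappa$ on $K$.

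For $x\in K$, separating $\partial f(x)$ from the dual ball of radius $\kappa$ gives a unit vector $d_x$ with $f^\circ(x;d_x)<-\kappa$. This inequality persists on an open neighborhood $U_x\subset\{f>a_0\}$ of $x$. Assign the vector $d_x$ to $U_x$ and the vector $0$ to $E\setminus K$, and combine these vectors with a locally Lipschitzian partition of unity. We obtain a locally Lipschitzian field $W$ that vanishes on $\{f\le a_0\}$ and satisfies $\|W\|\le1$. By sublinearity,
$$f^\circ(y;W(y))\le0\ \text{ on }E,\qquad f^\circ(y;W(y))\le-\kappa\ \text{ on }K.$$

The flow $\varphi_t$ of $W$ is continuous and defined for all $t\ge0$. Along it $f$ is nonincreasing, and decreases at rate at least $\kappa$ while the orbit is in $K$. For $T=(b-a)/\kappa$, the map $\varphi_T\circ\hat\gamma$ therefore extends $\gamma$ and takes its values in $\{f\le a\}$. $\square$

4.4. **Lemma.** *Suppose that $f$ is weakly lower semicontinuous and that the simple slopes are dense in $\operatorname{int}\operatorname{dom}f^*$. If $v\in\partial^cf^{**}(x)\cap\operatorname{int}\operatorname{dom}f^*$, then $f(x)=f^{**}(x)$.*

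*Proof.* Take $(x,v)=(0,0)$, with $m$ as in (B) and $\rho,M$ as in Property 2.6. Put
$$\Phi(y,w)=f(y)-\langle w,y\rangle+f^*(w)\ge0.$$
If $\|w\|\le2\rho$ and $\Phi(y,w)\le1$, then (B) gives $\|y\|\le R:=(m+1+M)/(2\rho)$. Hence $f^*$ is $R$-Lipschitzian on the ball $\|w\|\le2\rho$, and
$$\Phi(y,w')\le\Phi(y,w)+2R\|w-w'\|\quad\text{if }\Phi(y,w)\le1\text{ and }\|w\|,\|w'\|\le2\rho.\tag{F}$$
Fix $\varepsilon\in\,]0,1[$ and $u_1,\dots,u_k\in E^*$ with $\sum\|u_i\|\le\rho$. For $a$ in the cube $C=[-1,1]^k$, write $u(a)=\sum a_iu_i$.

(1) We construct a continuous map $s:C\to E$ with $\Phi(s(a),u(a))<\varepsilon$. Put $\theta=\varepsilon/(2k+1)$. By density, we can triangulate $C$ so finely that each simplex $\sigma$ has a simple slope $w_\sigma$ with $\|w_\sigma\|\le2\rho$ and $2R\|u(a)-w_\sigma\|<\theta$ for all $a\in\sigma$.

We define $s$ on the $j$-skeleton, by induction on $j\le k$, so that
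$$\Phi(s(a),u(a))<(2j+1)\theta.$$
At the vertices this is possible by the definition of $f^*$. Let $\sigma$ be a $(j+1)$-simplex. By (F), $\Phi(s(a),w_\sigma)<(2j+2)\theta$ on its boundary. Lemma 4.3 extends $s$ to $\sigma$ with the same bound. A second use of (F) gives $\Phi(s(a),u(a))<(2j+3)\theta$ on $\sigma$, which completes the induction.

(2) Let $\pi$ be the Euclidean projection onto $C$. By Brouwer's theorem, the map
$$a\mapsto\pi\big(a-(\langle u_i,s(a)\rangle)_{i=1}^k\big)$$
has a fixed point $a\in C$. With $y=s(a)$, this means that $a$ minimizes $a'\mapsto\langle u(a'),y\rangle$ on $C$. Thus $\langle u(a),y\rangle=-\sum|\langle u_i,y\rangle|$. By (1) and (B),
$$f(y)+\sum_{i=1}^k|\langle u_i,y\rangle|<-f^*(u(a))+\varepsilon\le m+\varepsilon.$$
Since $f(y)\ge m$, we obtain both $f(y)<m+\varepsilon$ and $\sum|\langle u_i,y\rangle|<\varepsilon$.

The number $\varepsilon$ is arbitrarily small, and the $u_i$ are arbitrary up to a common positive factor. So the infimum of $f$ on every weak neighborhood of $0$ equals $m$. Weak lower semicontinuity gives $f(0)=m=f^{**}(0)$. $\square$

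4.5. **Theorem.** *Let $f:E\to\mathbb R$ be weakly lower semicontinuous and Lipschitzian on bounded sets, with a continuous affine minorant. Then $f$ is convex if and only if $\partial f$ is cosubmonotone at every noninterior point of $\operatorname{dom}f^*$ and at every point of some dense subset of $\operatorname{int}\operatorname{dom}f^*$.*

*Proof.* Necessity follows from Property 2.2. Conversely, let $v\in\partial^cf^{**}(x)$. Then $f(x)=f^{**}(x)$, by Lemma 3.3 if $v$ is not interior to $\operatorname{dom}f^*$, and by Lemmas 4.2 and 4.4 if it is. Property 2.5 now applies. $\square$

Example (b) of [6] shows that monotonicity on a dense set of *points* does not imply convexity. For Lipschitzian functions with superlinear growth on $\mathbb R^n$, a dense set of *slopes* does suffice, for instance $\mathbb Q^n$.

4.6. **Corollary.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian, with $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. The following are equivalent.*

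(i) *$f$ is convex.*

(ii) *For a dense set of $v$, the inclusion $v\in\partial f(x)$ has only one solution $x$.*

(iii) *For some dense set $D\subset\mathbb R^n$, the operator $x\mapsto\partial f(x)\cap D$ is monotone.*

*Proof.* The convex function $f^*$ is finite, hence continuous and differentiable almost everywhere. If (i) holds, then $(\partial f)^{-1}=\partial^cf^*$, which gives (ii) and (iii).

For the converses, Lemma 4.4 and Property 2.5 reduce the task to showing that the simple slopes are dense. Since $\partial f$ has closed graph, $v$ is simple exactly when every solution of $v\in\partial f(x)$ minimizes $f-v$. For each $w$, choose a minimizer $y(w)$ of $f-w$. Then $w\in\partial f(y(w))$ and $y(w)\in\partial^cf^*(w)$. In particular, every $v$ as in (ii) is simple, so (ii) implies (i).

Assume (iii), and suppose that some ball contains no simple slope. With $\Phi$ as in Lemma 4.4, this ball is covered by the closed sets
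$$A_j=\{v:\ v\in\partial f(x)\text{ and }\Phi(x,v)\ge1/j\text{ for some }x\in B(0,j)\}.$$
By Baire's theorem some $A_j$ has nonempty interior, and this interior contains a point $v$ at which $f^*$ is differentiable. Take $v_i\in D\cap A_j$ converging to $v$. After passing to a subsequence, the associated points $x_i$ converge to some $x$ with $\Phi(x,v)\ge1/j$. Passing to the limit in (iii), we obtain
$$\langle w-v,y(w)-x\rangle\ge0\quad\text{for all }w\in D.$$
Given a unit vector $d$, let $w\to v$ in $D$ with $(w-v)/\|w-v\|\to d$. Then $y(w)\to\nabla f^*(v)=y(v)$, so $\langle d,y(v)-x\rangle\ge0$. Since $d$ is arbitrary, $x=y(v)$. Hence $\Phi(x,v)=0$, a contradiction. $\square$

**Example.** The limiting subdifferential $\partial^L$ on $\mathbb R^n$ has Property 2.1, but Theorem 4.5 and Corollary 4.6 fail for it when $n\ge2$. Let $a_0,\dots,a_n$ be the vertices of a regular simplex centered at $0$, and put
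$$p(x)=\min_i\max\{0,1+\langle a_i,x\rangle\},\qquad N=\bigcup_i[0,a_i].$$
Then $p(0)=1$, and $p$ has compact support, contained in some open ball $\{\|x\|<R\}$. A Fréchet subgradient of $p$ is a subgradient of one of the convex functions in the minimum, so it lies in $N$. Since $N$ is closed, all limiting subgradients of $p$ lie in $N$ as well.

The function
$$f=p+\tfrac12\operatorname{dist}(\cdot,B(0,R))^2$$
is locally Lipschitzian, superlinear, and not convex. For $v\notin N$, the only solution of $v\in\partial^Lf(x)$ is $x=v+Rv/\|v\|$. Thus $\partial^Lf$ is cosubmonotone at every slope outside a finite union of segments.

4.7. **Remark.** (1) The last example shows that, if only Property 2.1 is assumed, the hyperplanes of Theorem 3.5 have the least possible dimension. Let $S\subset\mathbb R^n$ have zero $(n-1)$-dimensional Hausdorff measure. Then $S-N$ is Lebesgue null, so we may pick $u\notin S-N$. The limiting subdifferential of the nonconvex function $f+\langle u,\cdot\rangle$ is then cosubmonotone at every point of $S$.

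(2) For the Clarke subdifferential in dimension at least two, we do not know whether Theorem 4.5 extends to all lower semicontinuous functions with a continuous affine minorant. In dimension one it does, by Theorem 3.5.
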